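\documentclass[12pt]{extarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\BB}{\mathbf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cov}{Cov}
\title{\textbf{The Maximum Likelihood Threshold of Vector\\ Moving Average and Autoregressive Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
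We determine how long a $d$-dimensional time series must be for its exact zero-mean Gaussian ARMA($p,q$) likelihood to be bounded. For $d\ge2$ and generic data, this happens if and only if the length is at least $q(d^2-1)+p(d+1)+d$. Below this threshold the likelihood diverges as one approaches a non-invertible model. For pure moving averages of fixed order $q\ge1$ and large dimension, we prove that the maximum likelihood estimator is accurate as soon as it exists. Suppose that the data come from a Gaussian MA($q$) process whose spectral density lies between two fixed positive constants. Then, from the threshold on and with probability at least $1-e^{-cd}$, the global maximizer over all invertible and non-invertible models is unique and invertible, and its error in operator norm is $O(d^{-c})$. As $d\to\infty$, its Kullback--Leibler error has the classical leading term.
\end{abstract}

\section{Introduction}

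Moving average (MA) and autoregressive (AR) processes are the basic parametric models for stationary time series. In the scalar case, their likelihood geometry was studied by Am\'endola and Pham \cite{AP} and by Am\'endola and Riffo \cite{AR}. The latter count the critical points of low order models and classify the non-invertible ones. They also examine a phenomenon going back to \cite{CL,AT}: the likelihood can have a maximum at a non-invertible model even though the data come from an invertible one. We study this phenomenon for vector processes, where it decides whether a maximum exists at all.

\begin{definition}
Let $A(z)=I+A_1z+\dots+A_pz^p$ and $B(z)=B_0+\dots+B_qz^q$ be real $d\times d$ matrix polynomials with $\det A(z)\ne0$ for $|z|\le1$ and $\det B\not\equiv0$. A $d$-dimensional \emph{ARMA($p,q$) process} is the stationary solution of
\[
A(L)Y_t=B(L)Z_t,
\]
where $L$ is the lag operator and the $Z_t$ are independent $N(0,I_d)$. The cases $p=0$ and $q=0$ are denoted by \emph{MA($q$)} and \emph{AR($p$)}.
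\end{definition}

We identify a process with its spectral density on the unit circle $\TT$,
\[
f(z)=A(z)^{-1}B(z)B(z)^*A(z)^{-*}=\sum_{r\in\mathbb Z}\Gamma_rz^r,\qquad \Gamma_r=\EE\, Y_{t+r}Y_t^\top .
\]
By the matrix Fej\'er--Riesz theorem, every positive semidefinite matrix Laurent polynomial of degree $q$ with real coefficients and nonzero determinant equals $BB^*$ for a real $B$ of degree $q$ with $\det B(z)\neq0$ for $|z|<1$. We use this factor throughout. The process is \emph{invertible} if $f$ is positive definite on all of $\TT$. For a sample $\y=(y_1,\dots,y_n)\in\RR^{nd}$, the log-likelihood function, normalized as in \cite{AR}, is
\[
\ell(f)=-\log\det\Sigma_n(f)-\y^\top\Sigma_n(f)^{-1}\y,\qquad \Sigma_n(f)=(\Gamma_{s-t})_{s,t=1}^n .
\]
A \emph{maximum likelihood estimate} (MLE) is a global maximizer of $\ell$ over the whole model. We do not restrict the parameters to a compact set.

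The smallest sample size from which the likelihood is bounded for generic data is the \emph{maximum likelihood threshold}. This invariant has been studied in algebraic statistics for graphical models \cite{GS} and determined for matrix normal models \cite{DM}. We show that for ARMA($p,q$) in dimension $d\ge2$ it equals
\begin{equation}\label{eq:n0}
n_0=q(d^2-1)+p(d+1)+d .
\end{equation}
So a moving average part makes the threshold quadratic in $d$, although sample autocovariances estimate a well-conditioned MA($q$) process consistently once $n/d\to\infty$.

Our main result says what happens at the threshold, for well-conditioned MA($q$) processes of fixed order and large dimension. With $n_0-1$ observations, the supremum of the likelihood is infinite and is approached at a non-invertible model. With $n_0$ observations, the global maximizer is, with high probability, unique, invertible and as accurate as classical asymptotics predict. Independent observations ($p=q=0$) behave differently. There $n_0=d$, and at that sample size the MLE is a nearly singular matrix.

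The closest earlier work on existence is by Deistler and P\"otscher \cite{DP}. They showed that, for non-degenerate data, the vector ARMA likelihood attains its maximum on an enlarged parameter space. The boundedness half of our threshold theorem is a result of the same kind. Consistency of the MLE in fixed dimension is classical \cite{DH,RC}. For growing dimension there are guarantees for penalized estimators under sparsity \cite{WBBM}. The recent work \cite{PE} treats dense models, with guarantees in fixed dimension, and reports non-invertible conditional likelihood fits in its experiments. Results for general linear covariance models \cite{ZUR} use many independent copies of $\y$, whereas we have one. To our knowledge, neither the exact threshold nor any accuracy result for the unrestricted MLE in growing dimension was known.

The paper has four further sections. In Section~\ref{sec:threshold} we prove the threshold formula (Theorem~\ref{thm:threshold}). In Section~\ref{sec:MA} we state the main result (Theorem~\ref{thm:main}) and collect estimates on the sample. Section~\ref{sec:noninv} bounds how much likelihood a model can gain by being nearly non-invertible. Section~\ref{sec:global} combines these estimates to locate the global maximum.

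\section{The Maximum Likelihood Threshold}\label{sec:threshold}

We write $\int$ for the mean over $\TT$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and singular values are $s_1\ge s_2\ge\cdots$. \emph{Generic} means outside a proper algebraic subset.

\begin{theorem}\label{thm:threshold}
Let $d\ge2$ and $p,q\ge0$. For generic $\y\in\RR^{nd}$, the \emph{ARMA($p,q$)} log-likelihood is bounded above if and only if $n\ge n_0$. If $n<n_0$, it tends to $+\infty$ along invertible models that converge to a spectral density of rank $d-1$. If $n\ge n_0$ and $p=0$, an MLE exists.
\end{theorem}

\begin{table}[H]
\centering
\begin{tabular}{|c|cccccc|}
\hline
Dimension $d$ & 2&3&5&10&20&40\\
\hline
AR(1) &5&7&11&21&41&81\\
MA(1) &5&11&29&109&419&1639\\
ARMA(1,1) &8&15&35&120&440&1680\\
MA(2) &8&19&53&208&818&3238\\
\hline
\end{tabular}
\caption{Maximum likelihood thresholds of vector processes.}
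\end{table}

Put $m=p+(d-1)q$, so that $n_0-m=d(m+1)$. Let $H_b$ be the block Hankel matrix of size $db\times(n-b+1)$ whose columns are the windows $(y_t,\dots,y_{t+b-1})$. Then $n_0$ is the sample size at which $H_{m+1}$ is square.

The matrix $\Sigma_n(f)$ is the compression of multiplication by $f$ to the vector polynomials $\sum_{t=1}^nx_tz^t$. Applying Jensen's inequality to each vector of an eigenbasis gives the standard bound
\begin{equation}\label{eq:jensen}
\tr\varphi(\Sigma_n(f))\le n\int\tr\varphi(f)\qquad\text{for convex }\varphi .
\end{equation}

\begin{lemma}\label{lem:adj}
Let $\Delta=\det B$ and $\lambda=\lambda_{\min}(\Sigma_{m+1}(f))$. Then
\[
\lambda\int\|\adj(B)A\|_F^2\le d\max_\TT|\Delta|^2\le d\,4^{dq}|\Delta(0)|^2
\qquad\text{and}\qquad
\det(B_0B_0^\top)\ge(4^{-dq}\lambda)^d .
\]
\end{lemma}

\begin{proof}
Each row $a$ of $\adj(B)A$ has degree at most $m$ and satisfies $afa^*=|\Delta|^2$. Hence $\lambda\int|a|^2\le\int|\Delta|^2$. The polynomial $\Delta$ has degree at most $dq$ and no zeros in the open unit disk, so $\max_\TT|\Delta|\le2^{dq}|\Delta(0)|$. This proves the first claim. Keeping only the constant coefficient on its left side gives $\lambda\|B_0^{-1}\|_F^2\le d\,4^{dq}$. The second claim follows from the inequality of arithmetic and geometric means.
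\end{proof}

Conversely, a generic row of degree at most $m$ annihilates some degenerate process. The underlying degree count is familiar from the theory of minimal polynomial bases \cite{Fo}. Here we must also keep $A$ stable.

\begin{lemma}\label{lem:kernel}
Let $0\le m'\le m$, and let $a$ be a generic real row of $d$ polynomials of degree $m'$. There are real $A,B$ of degrees at most $p,q$ such that $A(0)=I$, $\det A\ne0$ on $|z|\le1$, $B$ has rank $d-1$ over $\RR(z)$, and $aA^{-1}B=0$.
\end{lemma}

\begin{proof}
Put $p'=\min(p,m')$ and $e=m'-p'\le(d-1)q$. Call a row $\alpha$ of degree at most $e$ \emph{good} if two conditions hold. The map $b\mapsto\alpha b$ takes the columns of degree at most $q$ onto the polynomials of degree at most $e+q$. Also, the values $b(1)$, for $b$ in its kernel, span a space of dimension at least $d-1$. Good rows form a Zariski open set. It contains $(z^{e_1},\dots,z^{e_d})$ whenever $0=e_1\le\dots\le e_d=e$ with steps at most $q$, since consecutive entries give $d-1$ independent relations.

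Fix distinct real numbers $\zeta_1,\dots,\zeta_{dp'}>1$. The complex tuples $(a,v_1,\dots,v_{dp'})$ with $a(\zeta_i)\ne0$ and $a(\zeta_i)v_i=0$ form a vector bundle over an open set of rows $a$, hence an irreducible variety. The conditions $A(\zeta_i)v_i=0$ are a square linear system for $A_1,\dots,A_{p'}$. Suppose it is nonsingular. Then all $v_i\neq0$, so its solution has $\det A=\prod_i(1-z/\zeta_i)$, and $A_{p'}$ is invertible. The columns of $\adj A(\zeta_i)$ are multiples of $v_i$. Therefore $\alpha=aA^{-1}$ has no poles, and it is a polynomial row of degree at most $e$.

The tuples for which the system is nonsingular and $\alpha$ is good form a Zariski open set. It is nonempty: take a good $\alpha$, a diagonal $A$ with $p'$ of the zeros $\zeta_i$ in each entry, and $a=\alpha A$. So this open set meets the fiber over a generic $a$. For real $a$ the fiber is a linear space defined over $\RR$, and the intersection contains a real point. Take $d-1$ independent real relations of the resulting $\alpha$, together with a zero column, as the columns of $B$.
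\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $m'=\min(m,n-1)$. Consider the complex pairs $(a,\y)$, where $a\ne0$ is a row of degree at most $m'$ and
\begin{equation}\label{eq:annih}
a(L)y_t=0\qquad(m'<t\le n).
\end{equation}
For fixed $a$ these $n-m'$ equations are independent, because $wa\neq0$ for every nonzero polynomial $w$. So the pairs, with $a$ taken up to scale, form an irreducible variety of dimension $nd+d(m'+1)-(n-m')-1$.

Suppose $n<n_0$. Then $n-m'<d(m'+1)$, so \eqref{eq:annih} has a solution for every $\y$. By irreducibility, a generic $\y$ has a solution $a$ that has degree $m'$, has coprime entries and is generic in the sense of Lemma~\ref{lem:kernel}. For real $\y$ we can choose it real, since the solutions form a linear space. Let $f=A^{-1}BB^*A^{-*}$ with $A,B$ from that lemma. A vector $x$ lies in $\ker\Sigma_n(f)$ exactly when $\sum_tx_t^\top z^{n-t}$ is a polynomial multiple of $a$. This kernel has dimension $n-m'$, and it is orthogonal to $\y$ by \eqref{eq:annih}. Thus $\y=\Sigma_n(f)x$ for some $x$. The invertible models $f_\varepsilon=A^{-1}(BB^*+\varepsilon I)A^{-*}$ satisfy $\y^\top\Sigma_n(f_\varepsilon)^{-1}\y\le x^\top\Sigma_n(f)x$. Hence
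\[
\ell(f_\varepsilon)=(n-m')\log(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).
\]

Suppose $n\ge n_0$. The variety has dimension less than $nd$, so $\sigma^2=\lambda_{\min}(H_{m+1}H_{m+1}^\top)$ is positive for generic $\y$. Passing to a marginal can only decrease the quadratic form $\y^\top\Sigma^{-1}\y$. Averaging over the windows gives, with $\lambda$ as in Lemma~\ref{lem:adj},
\begin{equation}\label{eq:window}
\y^\top\Sigma_n(f)^{-1}\y\ge\frac1n\tr\big(\Sigma_{m+1}(f)^{-1}H_{m+1}H_{m+1}^\top\big)\ge\frac{\sigma^2}{n\lambda}.
\end{equation}
The conditional covariance of $Y_t$ given earlier observations dominates $B_0B_0^\top$. So
\begin{equation}\label{eq:det}
\det\Sigma_n(f)\ge\det\Gamma_0\cdot\det(B_0B_0^\top)^{n-1}\ge(4^{-dq}\lambda)^{nd}.
\end{equation}
Thus $\ell(f)\le-nd\log(4^{-dq}\lambda)-\sigma^2/(n\lambda)$, which is bounded above.

On a superlevel set of $\ell$, it follows that $\lambda$ and $|\det B_0|$ are bounded below and $\det\Sigma_n(f)$ is bounded above. By \eqref{eq:det} and $\Gamma_0\succeq\lambda I$, the matrix $\Gamma_0$ is bounded. If $p=0$, then $\Gamma_0=\sum B_iB_i^\top$. So $B$ stays in a compact set on which $\ell$ is continuous, and the maximum is attained.
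\end{proof}

\begin{example}
Take $d=2$, $p=0$, $q=1$ and $n=4$. The three equations \eqref{eq:annih} have a solution $a=(a^1,a^2)$ with linear entries. The data are then a possible trajectory of $(a^2(L)\xi_t,-a^1(L)\xi_t)$, which is driven by a single scalar noise $\xi_t$. A fifth observation rules this out.
\end{example}

\section{Model \texorpdfstring{MA($q$)}{MA(q)} at the Threshold}\label{sec:MA}

From now on $p=0$ and $q\ge1$, so $m=(d-1)q$ and $n_0\ge d^2$. The model has dimension $k=qd^2+d(d+1)/2$. The Kullback--Leibler divergence per observation is
\[
\mathrm{KL}(f_0,f)=\frac12\int\big(\tr(f^{-1}f_0)-\log\det(f^{-1}f_0)-d\big).
\]

\begin{theorem}\label{thm:main}
Fix $q\ge1$ and $\kappa\ge1$. There are $c,C,d_0>0$ with the following property. Let $d\ge d_0$ and $n\ge q(d^2-1)+d$. Let $\y$ be a sample from a $d$-dimensional \emph{MA($q$)} process whose spectral density satisfies $\kappa^{-1}I\preceq f_0\preceq\kappa I$ on $\TT$. With probability at least $1-e^{-cd}$:
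\begin{enumerate}
\item[i)] the log-likelihood has a unique global maximizer $\hat f$ in the \emph{MA($q$)} model;
\item[ii)] $\hat f$ is invertible, and
\[
\max_\TT\|\hat f-f_0\|\le\frac{Cd^{1-c}}{\sqrt n}\le Cd^{-c},\qquad\max_\TT\|\hat f-f_0\|_F\le\frac{Cd}{\sqrt n}.
\]
\end{enumerate}
Moreover, as $d\to\infty$, uniformly over such $n$ and $f_0$,
\begin{equation}\label{eq:wilks}
\frac{\ell(\hat f)-\ell(f_0)}{k}\to1\qquad\text{and}\qquad\frac{2n\,\mathrm{KL}(f_0,\hat f)}{k}\to1\qquad\text{in probability.}
\end{equation}
\end{theorem}

\begin{remark}
The limits \eqref{eq:wilks} are the ones that Wilks' theorem suggests for a regular model with $k$ parameters. So the likelihood ratio statistic drops from $+\infty$ at $n=n_0-1$ to $(1+o(1))k$ at $n=n_0$. The theorem concerns the global maximum and does not exclude other local maxima. Our proof needs $(\log d)^{-1/4}$ to be small, so it gives no useful value of $d_0$.
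\end{remark}

In the rest of the paper we assume the hypotheses of the theorem. Constants $c,C>0$ depend only on $q,\kappa$ and may change from line to line, and $d$ is sufficiently large. \emph{With high probability} means with probability at least $1-e^{-cd}$.

Let $\LL$ be the $k$-dimensional space of Laurent polynomials $X=\sum_{|r|\le q}X_rz^r$ with real $X_{-r}=X_r^\top$. The model consists of the positive semidefinite elements of $\LL$ whose determinant is not identically zero. On $\LL$ we use $\langle X,X'\rangle=\sum_{r=0}^q\tr X_r^\top X_r'$ with its norm $\|X\|_F$, and also $\|X\|=\max_r\|X_r\|$. These are comparable to the corresponding maxima over $\TT$. The dual $\|X\|_*$ of $\|X\|$ is the sum of the nuclear norms of $X_0,\dots,X_q$. Put
\[
G(h)=-\ell(h)/n,\qquad\bar G(h)=\int\big(\log\det h+\tr(h^{-1}f_0)\big),\qquad N=G-\bar G .
\]
We use the Hanson--Wright inequality \cite{RV} in the form
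\[
\mathbb P\big(|\y^\top W\y-\EE\,\y^\top W\y|>x\big)\le4\exp\big(-c\min(x^2/\|W\|_F^2,\ x/\|W\|)\big).
\]
The sample autocovariances are $\hat\Gamma_r=\frac1n\sum_{t=1}^{n-r}y_{t+r}y_t^\top$ and $\hat\Gamma_{-r}=\hat\Gamma_r^\top$.

\subsection{Well-Conditioned Models}

For $\beta\ge\kappa$ let $\FF_\beta=\{h\in\LL:\beta^{-1}I\preceq h\preceq\beta I\}$.

\begin{lemma}\label{lem:regular}
With high probability, for all $\beta\geq\kappa$ and $h\in\FF_\beta$, both $\|\nabla N(h)\|$ and the absolute values of the eigenvalues of $\nabla^2N(h)$ are at most $C_\beta\sqrt{d/n}$.
\end{lemma}

\begin{proof}
The Hanson--Wright inequality and a net of the unit sphere of $\RR^d$ show that, with high probability, for all $r\ge0$ and all $t$,
\begin{equation}\label{eq:acf}
\|\hat\Gamma_r-\Gamma_r(f_0)\|\le C(1+r)\sqrt{d/n},\qquad|y_t|^2\le Cd\min(t,n+1-t).
\end{equation}
The failure probabilities decrease geometrically in $r$ and in $\min(t,n+1-t)$. Only $n\ge d$ is needed here.

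Let $W=\Sigma_n(p_1)\cdots\Sigma_n(p_l)$, where the $p_i$ lie in $\LL$ and one distinguished factor is $X$. Let $w=p_1\cdots p_l$. Let $\gamma$ be $\|X\|_*$ times the product of $\max_\TT\|p_i\|$ over the other factors. All factors are banded, so a block of $W$ involves only $O(l)$ block rows of $\Sigma_n(X)$. Hence the blocks of $W$ and the coefficients of $w$ have nuclear norm at most $Cl\gamma$. Also, $W$ and $\Sigma_n(w)$ agree outside $O(l^2)$ blocks, whose indices are within $2lq$ of $1$ or $n$. Since $\y^\top\Sigma_n(w)\y=n\sum_r\tr(w_r\hat\Gamma_{-r})$, we obtain
\begin{equation}\label{eq:words}
\Big|\frac{\tr W}n-\int\tr w\Big|\le\frac{Cl^3\gamma}n,\qquad
\Big|\frac{\y^\top W\y}n-\int\tr(wf_0)\Big|\le Cl^4\gamma\sqrt{d/n}.
\end{equation}
Insert the series $\Sigma_n(h)^{-1}=\beta^{-1}\sum_{i\geq0}\Sigma_n(I-h/\beta)^i$ into the first two derivatives of $G$. Insert the same series for $h^{-1}$ into those of $\bar G$. As $\max_\TT\|I-h/\beta\|\le1-\beta^{-2}$, the errors \eqref{eq:words} are summable, and
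\[
|\partial_XN(h)|\le C_\beta\sqrt{d/n}\,\|X\|_*,\qquad|\partial_X\partial_{X'}N(h)|\le C_\beta\sqrt{d/n}\,\|X\|_*\|X'\| .
\]
The second inequality bounds $\nabla^2N(h)$ as an operator on $(\LL,\|\cdot\|)$, so it bounds the eigenvalues.
\end{proof}

The main task is therefore to show that every MLE lies in some fixed $\FF_\beta$.

\subsection{The Data Matrices}

We first bound the quadratic form below by that of a composite likelihood built from short windows.

\begin{lemma}\label{lem:short}
Let $b\le qd$ and $n\ge Cbd$. With high probability, every \emph{MA($q$)} density $f$ satisfies
$\y^\top\Sigma_n(f)^{-1}\y\ge c\,(n/b)\tr\Sigma_b(f)^{-1}$.
\end{lemma}

\begin{proof}
Windows of length $b$ whose starting points are congruent modulo $b+q$ are independent under $f$. Summing over the residue classes gives
\[
\tr(\Sigma_b(f)^{-1}H_bH_b^\top)\le(b+q)\,\y^\top\Sigma_n(f)^{-1}\y .
\]
It remains to show $H_bH_b^\top\succeq cnI$. Extend $\y$ by zeros and append the $2(b-1)$ incomplete windows to $H_b$. The Gram matrix becomes $n(\hat\Gamma_{s-t})_{s,t=1}^b$. Its expectation dominates $(n/\kappa)I$, and it differs from its expectation by at most
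\[
n\max_{z\in\TT}\Big\|\sum_{|r|<b}(\hat\Gamma_r-\EE\hat\Gamma_r)z^r\Big\| .
\]
For fixed $z$ and a unit vector $v\in\mathbb C^d$, the quantity $v^*\sum_{|r|<b}\hat\Gamma_rz^r\,v$ is a quadratic form with $\|W\|,\|W\|_F^2\le2b/n$. Use a net of $e^{Cd}$ vectors and, by Bernstein's inequality, a grid of $Cb$ points of $\TT$. The deviation is then at most $n/(2\kappa)$ with high probability. The first group of appended columns has norm at most $\max_\TT|\sum_{t<b}y_tz^t|$. This is at most $C\sqrt{bd}$ with high probability, and the same holds for the second group. Hence $H_bH_b^\top\succeq(n/(2\kappa)-Cbd)I$.
\end{proof}

At the threshold we also need the square matrix $H_{m+1}$. For rectangular Gaussian block Hankel matrices, see \cite{Lo}. What matters in the next bound is that the exponent is $o(d\log d)$.

\begin{lemma}\label{lem:square}
Let $H$ be the matrix $H_{m+1}$ formed from $y_1,\dots,y_{n_0}$. With high probability, $\|H^{-1}\|\le\exp(Cd\sqrt{\log d})$.
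\end{lemma}

\begin{proof}
Let $M=d(m+1)$. The entries are $H_{(i,\alpha),t}=y^\alpha_{t+i}$, for $0\le i\le m$, $1\le\alpha\le d$ and $1\le t\le M$. With high probability $\|H\|\le d^3$. We identify a row $a\in\RR^M$ with the $d$ polynomials $a^\alpha(z)=\sum_ia_{(i,\alpha)}z^i$, and put
\[
K_\alpha(z,w)=\sum_{i,t}(H^{-1})_{t,(i,\alpha)}z^iw^t .
\]

\textit{Step 1: a product bound.} Condition on the component of $\y$ orthogonal to a fixed unit vector. The remaining coordinate is Gaussian with variance at least $1/\kappa$. Almost surely, $\det H$ is a nonzero polynomial in it of degree at most $M$. Outside an event of probability $CMe^{-d}$, the coordinate has distance at least $e^{-d}$ from all roots. The second derivative of $\log|\det H|$ in this direction is then at most $Me^{2d}$ in absolute value. By polarization, with high probability all second partial derivatives are $O(Me^{2d})$.

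The second derivative in complex directions $u,v$ is $-\tr(H^{-1}H(u)H^{-1}H(v))$. Choose $u_t=z^te_\alpha$ and $v_t=w^te_\alpha$. Then $H(u)$ and $H(v)$ have rank one, and the trace equals $K_\alpha(z,w)K_\alpha(w,z)$. Thus
\begin{equation}\label{eq:product}
|K_\alpha(z,w)K_\alpha(w,z)|\le e^{3d}\qquad\text{for }|z|,|w|\le1+3/M .
\end{equation}

\textit{Step 2: rows with a zero of high order.} Let $l=\lceil m/\sqrt{\log d}\,\rceil$ and $\varepsilon=\exp(-C_1d\sqrt{\log d})$. For $\omega^M=1$ put $\chi_\omega=(z-\omega)^l(z-\bar\omega)^l$. We claim that, for large $C_1$ and with high probability,
\begin{equation}\label{eq:deloc}
|aH|\ge\varepsilon|a|\qquad\text{for all real $a$ divisible by some }\chi_\omega .
\end{equation}
Fix a unit row $a$. Some $a^\alpha$ has coefficient norm at least $d^{-1/2}$, hence Mahler measure $\exp\int\log|a^\alpha|\geq2^{-m}d^{-1/2}$. The covariance of $aH$ dominates $\kappa^{-1}\Sigma_M(|a^\alpha|^2)$. By \eqref{eq:jensen} with $\varphi=-\log$, the density of $aH$ is at most $e^{CdM}$. So $\mathbb P(|aH|\le2\varepsilon)\le(e^{Cd}\varepsilon)^M$. The unit rows divisible by $\chi_\omega$ have an $(\varepsilon/d^3)$-net of size $(3d^3/\varepsilon)^{M-2ld}$. The union bound over these nets is $e^{CdM}\varepsilon^{2ld}$. Since $2ld\ge M/\sqrt{\log d}$, the claim follows.

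\textit{Step 3: conclusion.} Among the $M$-th roots of unity, let $\omega$ maximize the norm $R$ of the row $(\omega^t)_tH^{-1}=K(\cdot,\omega)$. By Parseval's identity $R\ge\|H^{-1}\|_F$. So $|K_\alpha|\le CMR$ on the region in \eqref{eq:product}. Let $\Omega$ be the union of the closed disks of radius $1/M$ about $\omega$ and $\bar\omega$. Define $\theta$ by $\theta R=\max_\alpha\max_{z\in\Omega}|K_\alpha(z,\omega)|$.

The real or the imaginary part of the coefficient vector of $K(\cdot,\omega)/R$ is a real row $a$ with $|a|\ge1/2$ and $|aH|\le\sqrt M/R$. It satisfies $|a^\alpha|\le\theta$ on $\Omega$, because $\Omega$ is invariant under conjugation. Its remainder modulo $\chi_\omega$ is
\[
\rho(z)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{a(\zeta)}{\chi_\omega(\zeta)}\,\frac{\chi_\omega(\zeta)-\chi_\omega(z)}{\zeta-z}\,d\zeta .
\]
As $|\chi_\omega|\ge M^{-2l}$ on $\partial\Omega$, its coefficient norm satisfies $|\rho|\le\theta d^{Cl}$. Applying \eqref{eq:deloc} to $a-\rho$ gives
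\[
\varepsilon(\tfrac12-|\rho|)\le\sqrt M/R+d^3|\rho| .
\]
Either $R\le4\sqrt M/\varepsilon$, and we are done, or $\theta\ge\exp(-Cd\sqrt{\log d})$.

In the second case, $|K_\alpha|=\theta R$ at some point of the bidisk $\mathcal D$ of radius $1/M$ about $(\omega,\omega)$ or $(\bar\omega,\omega)$. The bidisk of radius $2/M$ about this point contains $\mathcal D$ and has $16$ times its volume. On it, $\log(|K_\alpha|/(CMR))$ is plurisubharmonic and nonpositive. So its mean over $\mathcal D$ is at least $16\log(\theta/(CM))$. The functions $\log|K_\alpha(z,w)|$ and $\log|K_\alpha(w,z)|$ have the same mean over $\mathcal D$. Indeed, $K_\alpha$ has real coefficients, and $\mathcal D$ is invariant under $(z,w)\mapsto(w,z)$ or under $(z,w)\mapsto(\bar w,\bar z)$. Averaging the logarithm of \eqref{eq:product} now gives
\[
2\log(CMR)+32\log(\theta/(CM))\le3d .
\]
Hence $\log R\le Cd\sqrt{\log d}$.
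\end{proof}

\begin{corollary}\label{cor:data}
Let $b=\lfloor c_0d\rfloor$ for a small constant $c_0>0$. With high probability, every MLE $f$ satisfies $\y^\top\Sigma_n(f)^{-1}\y=nd$ and
\begin{equation}\label{eq:apriori}
\tr\Sigma_b(f)^{-1}\le Cd^2,\qquad\int\log(1+\|f^{-1}\|)\le Cd\sqrt{\log d}.
\end{equation}
\end{corollary}

\begin{proof}
The identity comes from maximizing over positive multiples of $f$. Lemma~\ref{lem:short} then gives the first bound. Next, $\lambda=\lambda_{\min}(\Sigma_{m+1}(f))\ge\exp(-Cd\sqrt{\log d})$. For $n\le d^3$ this follows from \eqref{eq:window} and Lemma~\ref{lem:square}. For $n>d^3$ it follows from Lemma~\ref{lem:short} with windows of length $m+1$. Since $\adj B$ has degree at most $m$, Lemma~\ref{lem:adj} gives
\[
\|f(z)^{-1}\|\le\frac{\|\adj B(z)\|_F^2}{|\Delta(z)|^2}\le\frac{(m+1)d}\lambda\cdot\frac{\max_\TT|\Delta|^2}{|\Delta(z)|^2}.
\]
The last fraction is at least one. By Jensen's formula, its logarithm has mean at most $dq\log4$.
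\end{proof}

\section{Nearly Non-invertible Models}\label{sec:noninv}

This section is deterministic. Fix an MA($q$) density $f$, and put
\[
\eta=d^{-4},\qquad g=f+\eta I,\qquad\psi(z)=\log\det(I+\eta f(z)^{-1}).
\]
By \eqref{eq:jensen}, the advantage of $f$ over its regularization $g$ is at most $\int\psi$:
\begin{equation}\label{eq:gain}
G(g)\le G(f)+\int\psi .
\end{equation}
We will compare this advantage with the distance from $f$ to $f_0$. For $h=f_0+X$ and $\tau>0$ define
\[
\Lambda(h)=\sum_{r=0}^q\log\det(I+X_r^\top X_r),\qquad
\Theta_\tau(h)=\int\sum_{i=1}^d\log_+\frac\tau{\lambda_i(h(z))}.
\]
From now on $\tau=1/(4\kappa)$, and
\[
E=1+\Lambda(f)+\Theta_\tau(g)+\int\psi .
\]
This is finite because $\log\det f$ is integrable. Our first lemma shows that $\psi$ cannot concentrate on a small set of frequencies unless $E$ is much larger than $\int\psi$.

\begin{lemma}\label{lem:holder}
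We have $(\int\psi^2)^{1/2}\le CE$. Moreover, there is an orthogonal decomposition $\RR^d=U\oplus V$ with $\dim U\le C\Lambda(f)$ and the following property. The function $\Phi=f_{VV}^{-1}f_{VU}$ is holomorphic and bounded by $C\|f\|$ on the annulus $e^{-c}<|z|<e^c$, and
\begin{equation}\label{eq:schur}
x^*f(z)x\ge\frac1{2\kappa}|x_V+\Phi(z)x_U|^2\qquad(z\in\TT,\ x\in\mathbb C^d).
\end{equation}
\end{lemma}

\begin{proof}
Let $X=f-f_0$. Let $U$ be spanned by the right singular vectors of $X_0,\dots,X_q$ with singular value above $1/(2\kappa(2q+1))$. Then $j=\dim U\le C\Lambda(f)$, and $(2\kappa)^{-1}I\preceq f_{VV}\preceq2\kappa I$ on $\TT$. Hence $\|f_{VV}^{-1}\|\le4\kappa$ on a fixed annulus. Completing the square gives \eqref{eq:schur}.

Let $S=f_{UU}-f_{UV}f_{VV}^{-1}f_{VU}$ and $\Gamma_U=(\Gamma_0)_{UU}$. We have $f(z)=B(z)B(1/z)^\top$, and the coefficients of the row blocks $\Gamma_U^{-1/2}B_U$ and $B_V$ have norm at most $C$. So $\Gamma_U^{-1/2}S\Gamma_U^{-1/2}$ is bounded by $C$ on the annulus. There the subharmonic function $u=\log|\det S|$ satisfies
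\[
u\le Cj+\log\det(I+\Gamma_U)\le u_{\max}:=C\Lambda(f).
\]
Let $u_\eta$ be the corresponding function for $g$. It obeys the same upper bound on $\TT$. By interlacing, $e^{u_\eta}$ is at least the product of the $j$ smallest eigenvalues of $g$. So $\int u_\eta\ge-Cj-\Theta_\tau(g)$. On $\TT$ we have
\[
\psi=u_\eta-u+\log\det(I+\eta f_{VV}^{-1}),
\]
and the last term lies in $[0,1]$. Therefore $w=u_{\max}-u$ satisfies $\psi\le1+w$ and $\int w\le CE$.

The function $w$ is nonnegative and superharmonic on a fixed annulus. Any such function satisfies $(\int w^2)^{1/2}\le C\int w$. Indeed, by the Riesz decomposition and Minkowski's inequality, it suffices to check positive harmonic functions and Green functions. Harnack's inequality covers the former, and also Green functions with pole outside $e^{-c/2}\le|z|\le e^{c/2}$. For poles in this compact set, the $L^2(\TT)$ norm is bounded above and the mean is bounded below.
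\end{proof}

Next we show that $\psi$ can only be large on a small set. Let $P(z)$ be the spectral projector of $f(z)$ for the eigenvalues at most $d^{-3}$. Then
\begin{equation}\label{eq:psiP}
\psi\le1+\tr P\cdot\log(1+\|f^{-1}\|).
\end{equation}

\begin{lemma}\label{lem:measure}
Suppose that $\tr\Sigma_b(f)^{-1}\le Cd^2$, with $b=\lfloor c_0d\rfloor$. Then $\int\tr P\le C$. If also $\Lambda(f)\le Cd\sqrt{\log d}$, then $\int\tr P\le C/\sqrt{\log d}$.
\end{lemma}

\begin{proof}
Put $\Pi=\int P$, which is real symmetric, and $\BB=(B_0,\dots,B_q)$, so that $\BB\BB^\top=\Gamma_0$. Let $T$ be the matrix of the map $(\epsilon_u)_{u=1-q}^b\mapsto(\sum_iB_i\epsilon_{t-i})_{t=1}^b$. Then $TT^\top=\Sigma_b(f)$. The matrix $R=T^\top\Sigma_b(f)^{-1}$ satisfies $TR=I$ and $\|R\|_F^2\le Cd^2$.

\textit{Step 1: the trace of $\Pi$ is controlled by an approximate rank.} We claim that for every $i\ge0$,
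\begin{equation}\label{eq:rank}
\tr\Pi\le Ci/d+Cd\big(d^{-3}+s_{i+1}(\BB^\top\Pi\BB)\big).
\end{equation}
Let $(\xi_t)$ be a stationary sequence with spectral density $P$, and let $\xi=(\xi_1,\dots,\xi_b)$. The sequence $w_u=\sum_jB_j^\top\xi_{u+j}$ has spectral density $B^*PB\preceq d^{-3}I$. We have $T^\top\xi=w-e$, where $w=(w_u)_{u=1-q}^b$ and $e$ collects the terms with $u+j\notin[1,b]$. The vector $e$ is a sum of $2q$ terms, each the image of one $\BB^\top\xi_t$ under a contraction. Hence
\[
\Cov(e)\preceq Cs_{i+1}(\BB^\top\Pi\BB)I+Q
\]
with $Q\succeq0$ of rank at most $2qi$. From $\xi=R^\top(w-e)$ we get
\[
\Sigma_b(P)\preceq C\big(d^{-3}+s_{i+1}(\BB^\top\Pi\BB)\big)R^\top R+2R^\top QR .
\]
Use this bound on the kernel of $R^\top QR$, and use $\Sigma_b(P)\preceq I$ on the orthogonal complement. Since $\tr\Sigma_b(P)=b\tr\Pi$, this gives \eqref{eq:rank}. Taking $i=d$ proves the first assertion.

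\textit{Step 2: an approximate inverse of $B$.} Some block column $(R_{u,s})_u$, with $s$ in the middle third of $[1,b]$, has squared Frobenius norm at most $Cd$. In this column, choose $q$ consecutive blocks starting at $u_1$ in the first third, and $q$ consecutive blocks ending at $u_2$ in the last third. By averaging, they can be chosen with total squared Frobenius norm at most $C$. Let
\[
F(z)=\sum_{u=u_1}^{u_2}R_{u,s}z^{u-s},\qquad\text{so that}\qquad\int\|F\|_F^2\le Cd .
\]
Since $TR=I$, the coefficient of $z^{t-s}$ in $BF$ is $\delta_{ts}I$ for $u_1+q\le t\le u_2$. The other $2q$ coefficients involve only the chosen blocks. Thus
\[
BF=I+\sum_{\nu=1}^{2q}z^{e_\nu}M_\nu,\qquad M_\nu=\BB N_\nu,\quad\|N_\nu\|_F\le C,
\]
with integers $e_\nu$. Multiply this on the left by $P$ and apply it to a constant vector $v$. Using $v^\top\Pi v=\int|Pv|^2$ and $\|PB\|^2\le d^{-3}$, we obtain
\begin{equation}\label{eq:recursion}
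\Pi\preceq Cd^{-2}I+C\sum_\nu M_\nu^\top\Pi M_\nu .
\end{equation}

\textit{Step 3: iteration.} Suppose $\Lambda(f)\le Cd\sqrt{\log d}$. Then $\Gamma_0$ has at most $r=\lceil Cd/\sqrt{\log d}\,\rceil$ eigenvalues above $d^{1/4}$. So $s_{r+1}(\BB)\le d^{1/8}$, while $s_{r+1}(N_\nu)\le C/\sqrt r\le d^{-3/8}$. By Weyl's inequalities, $s_{2r+1}(M_\nu)\le d^{-1/4}$, and \eqref{eq:recursion} gives
\[
s_{2q(i+2r)+1}(\Pi)\le Cd^{-2}+Cd^{-1/2}s_{i+1}(\Pi).
\]
Start from $s_1(\Pi)\le1$ and apply this four times. We get $s_{i+1}(\Pi)\le Cd^{-2}$ for some $i\le Cr$. Then $s_{i+r+1}(\BB^\top\Pi\BB)\le Cd^{-7/4}$, and \eqref{eq:rank} gives $\tr\Pi\le Cr/d+Cd^{-3/4}$.
\end{proof}

\section{Location of the Global Maximum}\label{sec:global}

\subsection{A Uniform Likelihood Bound}

We now show that a model can only beat $f_0$ if $\int\psi$ makes up for its distance from $f_0$. The proof applies Markov's inequality to an average of square roots of likelihood ratios, a device from \cite{BC,Zh}. We write $P_W$ for the orthogonal projection onto a subspace $W$.

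\begin{proposition}\label{prop:uniform}
With high probability the following holds. For every MLE $f$ and every subspace $W\subseteq\RR^d$ with $P_{W^\perp}\preceq4\kappa g$ on $\TT$,
\begin{equation}\label{eq:uniform}
E\le C\Big(1+\int\psi+\frac{\dim W\,\log d}{d}\Big).
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1: one model.} Let $h=f_0+X\in\LL$ with $h\succeq\frac\eta2I$. Write $\Sigma=\Sigma_n(h)$ and $\Sigma_0=\Sigma_n(f_0)$, and let $\mu_i$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$. The formula for the Hellinger affinity of two Gaussians gives
\begin{align*}
-\log\EE\,e^{-\frac n4(G(h)-G(f_0))}&=\frac14\sum_i\log\Big(1+\frac{(\mu_i-1)^2}{4\mu_i}\Big)\\
&\ge c\log\det\big(I+(\Sigma-\Sigma_0)^2\big)+c\sum_i\log_+\frac{2\tau}{\lambda_i(\Sigma)} .
\end{align*}
The inequality uses $\kappa^{-1}I\preceq\Sigma_0\preceq\kappa I$ and the fact that each summand dominates a multiple of $\log(1+\kappa^2(\mu_i-1)^2)+\log_+(1/(2\mu_i))$.

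For each $r$, the matrix $\Sigma-\Sigma_0$ has a submatrix equal to the direct sum of $\lfloor n/(2q+1)\rfloor$ copies of $X_r$. So the log-determinant is at least $cn\Lambda(h)$. For each $\zeta\in\TT$, the matrix $\Sigma$ is a compression of $\bigoplus_{z^{n+q}=\zeta}h(z)$ to a subspace of codimension $dq$. Interlacing and averaging over $\zeta$ show that
\[
\sum_i\log_+\frac{2\tau}{\lambda_i(\Sigma)}\ge n\Theta_{2\tau}(h)-dq\log(2/\eta)\ge n(\Theta_{2\tau}(h)-1).
\]
Consequently, for a constant $c_1>0$, the function
\[
\Psi(h)=-\tfrac14(G(h)-G(f_0))+c_1\big(\Lambda(h)+\Theta_{2\tau}(h)-1\big)
\]
satisfies $\EE\,e^{n\Psi(h)}\le e^{-c_1n\Lambda(h)}$.

\textit{Step 2: integration over all models.} For $s>2d$ we have
\[
\int_\LL e^{-s\Lambda(h)}\,dh\le\int_\LL e^{-(s-2d)\|X\|_F^2}\,dX=\Big(\frac\pi{s-2d}\Big)^{k/2}.
\]
To see this, use the eigenvalues $x_i$ of $X_0$ and the singular values $x_i$ of each other $X_r$ as coordinates. The Jacobians are constant multiples of $\prod_{i<j}|x_i-x_j|$ and $\prod_{i<j}|x_i^2-x_j^2|$. Substitute $x=\operatorname{sgn}(u)(e^{u^2}-1)^{1/2}$. Then $\log(1+x^2)=u^2$ and $dx/du\le e^{u^2}$, so $|x_i\pm x_j|\le|u_i\pm u_j|e^{u_i^2+u_j^2}$. This gives the inequality. By Markov's inequality and $n\ge d^2$, with probability at least $1-e^{-k}$,
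\begin{equation}\label{eq:mixture}
\int_{h\succeq\eta I/2}e^{n\Psi(h)}\,dh\le(C/d)^k .
\end{equation}

\textit{Step 3: a neighborhood of $g$.} Let $D=P_{W^\perp}+\sqrt\eta\,P_W$, so that $D^2\preceq Cg$. Let $Z=DZ'D$, where $Z'$ is uniform on $\{Z'\in\LL:\|Z'\|\le d^{-1/2}\}$. This ball has volume at least $(c/d)^k$, because a Gaussian with independent coordinates of standard deviation $c/d$ lies in it with probability at least $1/2$. The map $Z'\mapsto Z$ has Jacobian $(\det D)^{2dq+d+1}$. So $Z$ is uniform on a symmetric set of volume at least $(c/d)^kd^{-Cd\dim W}$.

On $\TT$ we have $\pm Z\preceq Cd^{-1/2}g$. In particular $g/2\preceq g+Z\preceq2g$, so $\Theta_{2\tau}(g+Z)\ge\Theta_\tau(g)$. Also
\[
\tfrac12\big(\Sigma_n(g+Z)^{-1}+\Sigma_n(g-Z)^{-1}\big)\preceq(1+C/d)\,\Sigma_n(g)^{-1}.
\]
Recall that $\y^\top\Sigma_n(g)^{-1}\y\le nd$ and that $\log\det$ is concave. With \eqref{eq:gain} and $G(f)\le G(f_0)$, this gives
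\[
\EE_ZG(g+Z)\le G(g)+C\le G(f_0)+\int\psi+C .
\]
Finally, $\|g+Z-f\|\le2d^{-1/2}$. The inequality $\log(1+(x+x')^2)\le2\log(1+x^2)+2x'^2$, applied to singular values, gives $\Lambda(f)\le2\Lambda(g+Z)+C$.

Restrict the integral \eqref{eq:mixture} to the range of $g+Z$ and apply Jensen's inequality. This yields $n\,\EE_Z\Psi(g+Z)\le Ck+Cd\dim W\log d$. Dividing by $n\ge d^2$ and inserting the bounds above proves \eqref{eq:uniform}.
\end{proof}

\subsection{Invertibility and Uniqueness}

\begin{proposition}\label{prop:conditioned}
There is a constant $\beta=\beta(q,\kappa)$ such that, with high probability, every MLE lies in $\FF_\beta$.
\end{proposition}

\begin{proof}
We work on the events of Lemma~\ref{lem:regular}, Corollary~\ref{cor:data} and Proposition~\ref{prop:uniform}. Let $f$ be an MLE. Taking $W=\RR^d$ in \eqref{eq:uniform} gives
\begin{equation}\label{eq:first}
E\le C\Big(\log d+\int\psi\Big).
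\end{equation}

\textit{Step 1: $E\le Cd\sqrt{\log d}$.} Let $0<\mu<1$. Combine \eqref{eq:psiP} with \eqref{eq:apriori} and the first part of Lemma~\ref{lem:measure}. By Markov's inequality, $\psi\le C\mu^{-2}d\sqrt{\log d}$ outside a subset of $\TT$ of measure $\mu$. On that subset use the Cauchy--Schwarz inequality and Lemma~\ref{lem:holder}. We get
\[
\int\psi\le C\mu^{-2}d\sqrt{\log d}+C\sqrt\mu\,E .
\]
For a small constant $\mu$, the last term is absorbed by the left side of \eqref{eq:first}.

\textit{Step 2: $E\le C\log d$.} Now the second part of Lemma~\ref{lem:measure} applies. The set where $P\ne0$ has measure at most $C/\sqrt{\log d}$, and $\psi\le1$ outside it. Hence
\begin{equation}\label{eq:absorb}
\int\psi\le1+C(\log d)^{-1/4}E ,
\end{equation}
and \eqref{eq:first} gives the claim.

\textit{Step 3: $E\le C$.} By Step 2, $\|f\|\le d^C$, and $\dim U\le C\log d$ in Lemma~\ref{lem:holder}. The Laurent coefficients of $\Phi$ are real and satisfy $\|\Phi_i\|\le d^Ce^{-c|i|}$. Let $W$ be the sum of $U$ and the ranges of the $\Phi_i$ with $|i|\le C\log d$. Then $\dim W\le C\log^2d$, and $\|P_{W^\perp}\Phi\|\le\sqrt\eta$ on $\TT$. By \eqref{eq:schur},
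\[
|P_{W^\perp}x|^2\le2|x_V+\Phi x_U|^2+2\eta|x|^2\le4\kappa\,x^*gx .
\]
So \eqref{eq:uniform} applies to this $W$. Together with \eqref{eq:absorb}, it gives $E\le C$. In particular $\|f\|\le C$ and $j=\dim U\le C$.

\textit{Step 4: the lower bound on $f$.} For $0<\delta\le1$ put $h_\delta=g+\delta P_U$. Now $\Phi$ is bounded by $C$, so \eqref{eq:schur} gives $c\delta I\preceq h_\delta\preceq CI$. The matrix $\Sigma_n(h_\delta)-\Sigma_n(g)$ is positive semidefinite of rank $nj$. By interlacing, $\det\Sigma_n(h_\delta)/\det\Sigma_n(g)$ is at most $C^{nj}$ divided by the product of the $nj$ smallest eigenvalues of $\Sigma_n(g)$. Applying \eqref{eq:jensen} to $\log_+(\tau/x)$ and using \eqref{eq:gain}, we obtain
\[
G(h_\delta)\le G(g)+Cj+\Theta_\tau(g)\le G(f_0)+C,
\]
with $C$ independent of $\delta$.

Since $\Lambda(f)\leq C$, we have $\|h_1-f_0\|_*\le C\sqrt d\,\|h_1-f_0\|_F\le C\sqrt d$. Also $\|h_\delta-h_1\|_*\le C$. Apply Lemma~\ref{lem:regular} along these two segments. It gives $|N(h_\delta)-N(f_0)|\le C+C_\delta d^{-1/2}$, and hence
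\[
\bar G(h_\delta)-\bar G(f_0)\le C+C_\delta d^{-1/2}.
\]
The left side equals $\int\sum_i(\nu_i-1-\log\nu_i)$, where the $\nu_i$ are the eigenvalues of $h_\delta^{-1}f_0$. Each summand is nonnegative and at least $\nu_i/2-1$. Therefore
\[
\int\frac1{\lambda_{\min}(h_\delta)}\le C+C_\delta d^{-1/2}.
\]
Suppose that $\lambda_{\min}(g(z_0))\le\delta$ for some $z_0\in\TT$. Then $\lambda_{\min}(h_\delta(z))\le2\delta+C|z-z_0|$, so the integral is at least $c\log(1/\delta)$. This is a contradiction if we first fix $\delta$ small and then take $d$ large. Thus $f\succeq(\delta-\eta)I\succeq\frac\delta2I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An MLE exists almost surely by Theorem~\ref{thm:threshold}. We work on the events used above. Let $f$ be any MLE and put $X=f-f_0$. By Proposition~\ref{prop:conditioned}, $f$ is an interior point of the model, so $\nabla G(f)=0$.

Define the symmetric operator $J_f$ on $\LL$ by
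\[
\langle J_fX',X''\rangle=\int\tr(f^{-1}X'f^{-1}X'').
\]
Its eigenvalues lie in $[c,C]$, and its norm on $(\LL,\|\cdot\|)$ is at most $C$. Since $\nabla\bar G(f)=J_fX$, the score equation reads $J_fX=-\nabla N(f)$. By Lemma~\ref{lem:regular},
\[
\|J_fX\|\le C\sqrt{d/n},\qquad\|X\|_F\le C\|J_fX\|_F\le Cd/\sqrt n .
\]
Choose a constant $t>0$ such that $I-tJ_f$ has its spectrum in $[0,\rho]$, with a constant $\rho<1$. Then
\[
X=t\sum_{i<l}(I-tJ_f)^iJ_fX+(I-tJ_f)^lX,\qquad\text{so}\qquad\|X\|\le C^l\sqrt{d/n}+C\rho^l\frac d{\sqrt n}.
\]
Taking $l=\lfloor c\log d\rfloor$ proves ii).

Let $J=J_{f_0}$. All MLEs lie in the convex set $\{h\in\LL:\|h-f_0\|\le Cd^{-c}\}$. On this set $\nabla^2\bar G=J+O(d^{-c})$, as operators on $(\LL,\|\cdot\|_F)$. By Lemma~\ref{lem:regular} the same holds for $\nabla^2G$. So $G$ is strictly convex there, which proves i).

Put $F(\y)=\|J^{-1/2}\nabla G(f_0)\|_F$. The Hessian estimates and $\nabla G(\hat f)=0$ give $F^2=(1+o(1))\langle JX,X\rangle$. By Taylor's formula,
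\[
\frac{\ell(\hat f)-\ell(f_0)}n=(\tfrac12+o(1))F^2,\qquad2\,\mathrm{KL}(f_0,\hat f)=\bar G(\hat f)-\bar G(f_0)=(\tfrac12+o(1))F^2 .
\]
The score $\langle\nabla G(f_0),X'\rangle$ has mean zero and variance $2n^{-2}\tr\big((\Sigma_n(f_0)^{-1}\Sigma_n(X'))^2\big)$. Use the trace estimate in \eqref{eq:words} as in the proof of Lemma~\ref{lem:regular}. It shows that $\nabla G(f_0)$ has covariance $\frac2n(J+O(1/n))$. Hence $\EE F^2=(2+o(1))k/n$. Finally $|\nabla_\y F|\le C|\y|/n$, so the Gaussian Poincar\'e inequality gives $\operatorname{Var}F\le Cd/n=o(k/n)$. Thus $nF^2/(2k)\to1$ in probability, which proves \eqref{eq:wilks}.
\end{proof}

\end{document}
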